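\documentclass[aps,twocolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\def\tr{\mathop{\rm tr}\nolimits}
\def\poly{\mathop{\rm poly}\nolimits}

\begin{document}
\title{Estimation of full-rank distillable states with LOCC:\\ joint-measurement error exponents to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two distant parties share many copies of an unknown state, drawn from a compact set of full-rank distillable states. We prove that local quantum memories and classical communication let them reproduce every sufficiently small error exponent $E$ of every joint measurement, up to a relative loss $e^{-c/\sqrt E}$. Their exponents for estimating the purity, or for telling nearby states apart, therefore agree with the unrestricted ones to all orders of perturbation theory. The loss cannot be removed in general. For consistent purity estimation to accuracy $\epsilon$ it is $e^{-\Theta(1/\epsilon)}$ on an open set of entangled two-qubit states. Without quantum memories, a constant fraction of the purity exponent is lost.
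\end{abstract}
\maketitle

Entangled states are normally distributed between distant laboratories, whereas the best measurements of their purity or entanglement act on all the systems at once. One would like to know how much accuracy the separation costs. This Letter answers the question for the probability of a small but fixed error, when the state is mixed, of full rank and distillable.

Suppose that Alice and Bob hold $N$ copies of an unknown state $\rho$ on ${\cal H}={\mathbb C}^{d_A}\otimes{\mathbb C}^{d_B}$, where $d=d_Ad_B$ is fixed. A good estimate of the purity $P(\rho)=\tr\rho^2$ misses by $\epsilon$ or more with a probability that decays as $e^{-NE}$. The exponent $E$ determines how many copies are needed to reach a high confidence, and it will be our figure of merit.

We compare three classes of protocols. A \emph{joint} protocol is an arbitrary measurement on $\rho^{\otimes N}$. An \emph{LOCC} protocol uses local operations and two-way classical communication, and each party may store and process many systems together. A \emph{copy-by-copy} protocol measures each copy by LOCC and keeps only classical data, which may guide the later measurements.

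Bagan, Ballester, Mu\~noz-Tapia and Romero-Isart~\cite{bagan} showed that adaptive measurements on single qubits estimate the purity with the optimal average fidelity at order $1/N$ (see~\cite{ballester} for higher dimensions). By~\cite{acin}, the same then holds for the entanglement of a pure two-qubit state, so memories are of no help there. They mention mixed bipartite states and large deviations as neighboring subjects. Matsumoto~\cite{matsumoto} later proved that copies of an unknown entangled \emph{pure} state can be moved to one laboratory by LOCC with exponentially small error, which preserves all small exponents exactly. For mixed states, state merging moves the copies at no cost if a conditional entropy is negative~\cite{merging}, but many distillable states fail that condition. Exact LOCC exponents have been computed for special pairs of symmetric states, and they can lie well below the joint ones~\cite{hiding}.

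We show that for full-rank distillable states the gap is smaller than any power of the exponent, and that it need not vanish. After stating the results, we construct a protocol that serves all estimation and testing problems at once. We then prove that its loss has the right form, and close with some open questions.

A state is distillable if LOCC can turn finitely many copies of it into a two-qubit state arbitrarily close to a Bell pair. All entangled two-qubit states are distillable~\cite{horodecki}. Throughout, $\cal K$ is a compact set of full-rank distillable states, and $\kappa>0$ is a lower bound on their eigenvalues. We write $\Gamma$ for transposition of Bob's systems. A measurement is PPT if $O^\Gamma\ge0$ for each of its operators $O$, as is the case for LOCC. The exponent of a sequence of events is $\liminf_N(-N^{-1}\log{\rm Prob})$, and $D(\cdot\|\cdot)$ is the relative entropy. If $p$ is the spectrum of $\rho$, let
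\begin{equation}
E(\rho,\epsilon)=\min\Big\{D(q\|p):\Big|\sum_i(q_i^2-p_i^2)\Big|\ge\epsilon\Big\},
\label{rate}
\end{equation}
where $q$ ranges over probability vectors. The Keyl--Werner estimator~\cite{keyl} attains this exponent for the event $|R_N-P(\rho)|\ge\epsilon$, where $R_N$ is the estimate. By the quantum Stein lemma~\cite{stein}, no consistent estimator does better for small $\epsilon$. Here consistency on a set means that $R_N\to P(\sigma)$ in probability for each $\sigma$ in the set.

Our results are the following.

({\em i}\hspace{.15em})~There are $c,\delta_0>0$, depending only on $\cal K$, with this property. For each $0<\delta\le\delta_0$ there are LOCC channels $\Lambda_N$, from $N$ shared copies to a system ${\cal H}^{\otimes N}$ held entirely by Alice, such that for each $0<E\le\delta^2$, all $N\ge N_0({\cal K},\delta,E)$ and all $\rho\in\cal K$,
\begin{equation}
\Lambda_N(\rho^{\otimes N})\le\exp\big(NEe^{-c/\delta}\big)\,\rho^{\otimes N}+\Delta
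\label{main}
\end{equation}
for some $\Delta\ge0$ with $\tr\Delta\le e^{-NE}$. Hence Alice can apply any joint protocol to the output, and an event that had exponent ${\cal E}$ will have exponent at least
\begin{equation}
(1-e^{-c/\delta})\min\{{\cal E},\delta^2\}.
\label{transfer}
\end{equation}

({\em ii}\hspace{.15em})~There is $c'>0$ such that, for each small $\epsilon$, some LOCC estimator of the purity is consistent on $\cal K$ and has exponent at least $(1-e^{-c'/\epsilon})E(\rho,\epsilon)$ at every $\rho\in\cal K$. Also, if the quantum Stein or Chernoff exponent of two states in $\cal K$ is ${\cal E}\in(0,\delta_0^2]$, its LOCC counterpart is at least $(1-e^{-c/\sqrt{\cal E}})\,{\cal E}$.

({\em iii}\hspace{.15em})~Let $\rho$ have full rank and satisfy
\begin{equation}
\big\|(\rho\, e^{iu\rho})^\Gamma\big\|_1<1\quad\mbox{for some real }u.
\label{cond}
\end{equation}
Fix a neighborhood $\cal U$ of $\rho$. There is $C>0$ such that, for small $\epsilon$, every PPT estimator of the purity that is consistent on $\cal U$ has exponent at most $(1-e^{-C/\epsilon})E(\rho,\epsilon)$ at $\rho$. Condition~(\ref{cond}) holds on a nonempty open set of entangled two-qubit states.

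({\em iv}\hspace{.15em})~Let $\rho$ be entangled and of full rank, and fix a neighborhood $\cal U$. There is $c''>0$ such that, for small $\epsilon$, every copy-by-copy estimator of the purity that is consistent on $\cal U$ has exponent at most $(1-c'')E(\rho,\epsilon)$ at $\rho$.

%%%%%%%%%

The protocol behind ({\em i}\hspace{.15em}) reads the copies in blocks of size $n$. A pointer in Alice's laboratory controls the gate $U^{\otimes n}$ on a block, for $U$ near the identity. This imprints the function $g\mapsto(\tr\rho g)^n$ on the pointer. The gate needs little entanglement and disturbs few copies, so the block can afterwards be distilled to pay for the next one. The shape of the pointer's wave function determines the loss.

Several ingredients have precedents. Weak gates are known to be cheap in entanglement~\cite{cirac}, and our implementation adapts the sparse control registers and linear combinations of unitaries of~\cite{lcu}. Gentle collective readout appears in universal compression~\cite{gentle}, and reinvestment of entanglement in the breeding protocol~\cite{bdsw}. The description of states by functions on a group is developed in~\cite{marvian}.

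We first fix the group theory. The irreducible representations $\pi_\lambda$ of $U(d)$ are labeled by integers $\lambda_1\ge\dots\ge\lambda_d$. Call $\sum_i\lambda_i$ the \emph{charge} and $\max\{0,-\lambda_d\}$ the \emph{depth}. A representation, or a state on it, has charge $l$ and depth at most $k$ if all its irreducible components do. Charges and depth bounds add under tensor products, and $\det^k\otimes\,\pi_\lambda=\pi_{\lambda+k}$, where $k$ is added to every entry.

The \emph{characteristic function} of an operator $\omega\ge0$ on a representation $\pi$ is $g\mapsto\tr\omega\pi(g)$. Projecting on the $\lambda$ component and tracing out the multiplicity space gives a block $\omega_\lambda$. Since $\tr\omega\pi(g)=\sum_\lambda\tr\omega_\lambda\pi_\lambda(g)$, Schur orthogonality determines the blocks linearly from the characteristic function. By Schur--Weyl duality, $\rho^{\otimes N}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes\openone_{\nu_\lambda}$, where $\lambda$ has charge $N$ and depth zero, and
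\begin{equation}
\nu_\lambda=N!\,\frac{\prod_{i<j}(\lambda_i-\lambda_j+j-i)}{\prod_i(\lambda_i+d-i)!}.
\label{frob}
\end{equation}
With $p$ in decreasing order, one has~\cite{keyl}
\begin{equation}
\nu_\lambda\tr\pi_\lambda(\rho)\le(N+1)^{d^2}e^{-ND(\lambda/N\|p)}.
\label{kw}
\end{equation}
On any representation of charge $N$ we define the \emph{decoder} as the following channel. It measures $\lambda$ and discards the multiplicity space. If $\lambda_d\ge0$, it appends $\openone/\nu_\lambda$ to obtain a state on ${\cal H}^{\otimes N}$. Otherwise it outputs a fixed state. Its output is a linear function of the characteristic function of its input.

The pointer is $L^2(U(d))$ with normalized Haar measure, on which $g$ acts by $f(U)\mapsto f(Ug)$. Let $\omega_f$ be the state of a pointer, initially $f$, that has controlled $U^{\otimes n}$ on $\rho^{\otimes n}$. If $\Psi$ purifies $\rho^{\otimes n}$, the total wave function is $f(U)U^{\otimes n}\Psi$. The characteristic function of $\omega_f$ is therefore
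\begin{equation}
(\tr\rho g)^n\chi_f(g),\qquad\chi_f(g)=\int\overline{f(U)}f(Ug)\,dU.
\label{imprint}
\end{equation}
We measure the distance of $U$ from a multiple of the identity by $t(U)=(1-|\tr U|^2/d^2)^{1/2}$. Below, $\poly$ denotes a polynomial factor that does not depend on $\rho\in\cal K$.

The proof of ({\em i}\hspace{.15em}) rests on three facts. The first concerns a \emph{battery}, by which we mean a register of $L$ shared qubit pairs. We write $\Phi$ for the projector on $L$ perfect Bell pairs.

({\em A})~{\em There are $\theta,c_1>0$, depending only on $\cal K$, such that for large $n$ and a suitable $L$ some LOCC map takes a pointer, a battery and $n$ fresh copies of $\rho\in\cal K$, and returns the pointer and a new battery, with two properties. First, whatever the input state of pointer and battery, the new battery is found in $\Phi$ with probability at least $1-e^{-c_1n}$. Second, if the old battery is $\Phi$ and the pointer state $f$ is supported on $t\le\theta$, the returned pointer is within $e^{-c_1n}$ of $\omega_f$ in trace norm.}

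We begin with the distillation. By compactness, $\cal K$ is covered by finitely many open sets, on each of which a fixed LOCC map yields a pair of Bell fidelity above $0.995$. Local tomography on a bounded number of extra copies selects a suitable map with probability above $0.995$. So a single LOCC map on some number $k_0$ of copies has fidelity at least $0.99$ on all of $\cal K$. (See~\cite{tirone} for distillation of unknown states in general.)

Apply this map to $n'=\lfloor n/k_0\rfloor$ groups, and call a pair wrong if its Bell label differs from the target. For large $n'$ there are stabilizer codes of length $n'$ that encode $L=\lfloor n'/2\rfloor$ qubits and correct $0.02n'$ errors~\cite{crss}. The associated LOCC protocol~\cite{bdsw} returns $\Phi$ from any state supported on Bell strings with at most $0.02n'$ wrong pairs.

This procedure tolerates a previous interaction of the copies with other systems, provided that its Stinespring isometry is a sum of terms that each act on at most $0.005n'$ copies. To see this, dilate the map on each group to a unitary and commute the isometry through these unitaries. The result is an isometry whose terms act on at most $0.005n'$ groups. It cannot take a vector with at most $0.015n'$ wrong pairs to one with more than $0.02n'$. The failure probability is thus at most the probability that undisturbed copies give more than $0.015n'$ wrong pairs. This is exponentially small by Hoeffding's inequality.

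Next we implement the gate on one copy. Expand $U=\sum_jx_jQ_j$ in the product Weyl basis, with $Q_0=\openone$. Then $\sum_{j\ne0}|x_j|^2=t(U)^2$, so for $t(U)\le\theta$ we have $\sum_{j\ne0}|x_j|\le d\theta$. By adding two more labels, with $Q_j=\openone$ and opposite coefficients, we can make $\sum_j|x_j|$ equal to $z=1+d\theta$ for every such $U$. Any other $U$ is treated as the identity.

Controlled on $U$, Alice prepares an ancilla in the state $\sum_j(|x_j|/z)^{1/2}|j\rangle$. The parties apply $\sum_j|j\rangle\langle j|\otimes Q_j$. Alice then tests, again controlled on $U$, whether the ancilla is in the state $\sum_j(|x_j|/z)^{1/2}e^{-i\arg x_j}|j\rangle$. A pass applies $U/z$ to the copy. A failure therefore applies $(1-z^{-2})^{1/2}$ times an isometry determined by $U$. In that case Bob teleports his half of the copy to Alice, who undoes the isometry, applies $U$ and teleports his half back. In both cases she resets the ancilla. The amplitudes of the two outcomes do not depend on $U$, so the controlled gate has been implemented exactly.

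We run this on the $n$ copies in parallel, with two cutoffs governed by a small constant $w$. A string $Q_{j_1}\otimes\dots\otimes Q_{j_n}$ with more than $wn$ nontrivial factors is replaced by the identity, and at most $wn$ failures are repaired. To apply a string, Alice applies her factor, coherently computes a label for Bob's factor and teleports it. Bob applies the string it names, reading invalid labels as the identity, and teleports the label back to be uncomputed.

With $h$ the binary entropy in bits, the total cost is at most
$$
2n\big[h(w)+3w\lceil\log_2d\rceil\big]+2
$$
Bell pairs. Choose $w$ so that, for large $n$, this is at most $L$ and $3wn\le0.005n'$. Set $\theta=w/4d$. On each copy, a nontrivial factor and a failure each have probability at most $w/2$. Hence the cutoffs change the output by an exponentially small amount, which gives the second property.

For an arbitrary battery, the copies are touched only by Alice's string, Bob's string and the repairs. Each of these is a sum of terms acting on at most $wn$ copies. Distilling the block after the gate therefore gives the first property. This proves~({\em A}).

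The second fact supplies a pointer that is concentrated on $t\le\theta$ and yet has little weight at large depth. For $a>0$ put
\begin{equation}
\gamma=\frac1{\cosh(\theta/a)-1}.
\label{gamma}
\end{equation}

({\em B})~{\em Let $\gamma<a<1$. For large $n$ there is a unit vector $f$, of charge zero and depth at most $n$, whose restriction to $t>\theta$ has norm at most $e^{-an}$. If $r_k$ is the squared norm of its component of depth $k$, then for each fixed $0<b\le a$,}
\begin{equation}
\sum_kr_ke^{4bk}\le\poly(n)\,e^{2\gamma nb^2/a^2}.
\label{moment}
\end{equation}

Consider the even entire function
$$
F(t)=\exp\{-\gamma n[\cosh(t/a)-1]\}.
$$
On the ellipse with foci $\pm1$ and semiminor axis $\sinh b$ we have $|{\rm Im}\,t|/a\le1.2\,b/a<\pi/2$. Therefore
$$
{\rm Re}\cosh(t/a)\ge\cos({\rm Im}\,t/a)\ge1-b^2/a^2,
$$
and $|F|\le e^{\gamma nb^2/a^2}$ there. Bernstein's bound~\cite{trefethen} on the Chebyshev expansion $F=\sum_jF_jT_{2j}$ gives
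\begin{equation}
|F_j|\le2\exp(\gamma nb^2/a^2-2bj).
\label{cheb}
\end{equation}
Let $f$ be the normalization of $\sum_{j\le n}F_jT_{2j}(t(U))$. The $j$th term is a polynomial of degree $j$ in $|\tr U|^2$, so it has charge zero and depth at most $j$.

By~(\ref{cheb}) with $b=a$, the truncation changes $F$ on $[-1,1]$ by $O(e^{(\gamma-2a)n})$. For large $n$ we have $F\ge1/2$ on $t\le1/n$, a set of Haar measure at least $1/\poly(n)$. So normalization costs only a polynomial factor. Since $F\le e^{-n}$ for $t\ge\theta$, the first claim follows. Only terms with $j\ge k$ contribute to depth $k$, whence $r_k\le\poly(n)\exp(2\gamma nb^2/a^2-4bk)$. Summing over $k\le n$ proves~({\em B}).

The third fact says that the decoder is insensitive to a small amount of arbitrary noise.

({\em C})~{\em Let $\rho\ge\kappa\openone$ and $0<s\le\kappa^2/6$. Let a state $\omega$ have characteristic function $(\tr\rho g)^{N-l}\chi(g)$, where $\chi$ belongs to a state of charge $l\ge0$ and depth at most $k$. If $m=l+dk\le sN$, the decoder maps $\omega$ to a state $\zeta$ with}
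\begin{equation}
\zeta\le\poly(N)\big[e^{8sm/\kappa^2}\rho^{\otimes N}+\Delta\big],
\label{decode}
\end{equation}
{\em where $\Delta\ge0$ and $\tr\Delta\le e^{-2Ns^2}$. The polynomial depends only on $d$.}

The function $(\det g)^k\chi(g)$ involves only charge $m$ and depth zero. It is therefore the characteristic function of a permutation-invariant state $\xi$ on ${\cal H}^{\otimes m}$. Put $M=N+dk$, and let $\cal S$ average over permutations of $M$ systems. Comparing characteristic functions, we see that $\omega_\lambda$ is the block of ${\cal S}(\rho^{\otimes(M-m)}\otimes\xi)$ with label $\lambda+k$.

Every permutation-invariant state obeys $\xi\le(m+1)^{d^2}\int\tau^{\otimes m}d\tau$ for a probability measure on density matrices~\cite{ckr}. For a given $\tau$, let $T=\rho^{-1/2}\tau\rho^{-1/2}$, so that $0\le T\le1/\kappa$ and $\tr\rho T=1$. Let $T_i$ denote $T$ acting on system $i$. Then
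$$
{\cal S}(\rho^{\otimes(M-m)}\otimes\tau^{\otimes m})=\sqrt\rho^{\,\otimes M}\,Y\sqrt\rho^{\,\otimes M},
$$
where $Y$ is the average of $\prod_{i\in I}T_i$ over sets $I$ of size $m$. The $T_i$ commute, so Maclaurin's inequality gives $Y\le\bar T^m$, with $\bar T=\sum_iT_i/M$. Hence $Y\le e^{2sm/\kappa}+Y\Pi$, where $\Pi$ projects on $\bar T>1+2s/\kappa$.

In the eigenbasis of $T$, the trace $\tr\rho^{\otimes M}Y\Pi$ is the probability that the mean of $M$ independent variables in $[0,1/\kappa]$ exceeds $1+2s/\kappa$. Of these, $M-m$ follow the law of $T$ in the state $\rho$ and have mean one. The other $m$ follow that law weighted by the value of $T$. The expected mean is at most $1+s/\kappa$, so Hoeffding's inequality bounds the probability by $e^{-2Ms^2}$. Passing to blocks,
\begin{equation}
\omega_\lambda\le\poly(N)\big[e^{2sm/\kappa}\nu_{\lambda+k}\pi_{\lambda+k}(\rho)+\Delta_\lambda\big],
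\label{blocks}
\end{equation}
with $\Delta_\lambda\ge0$ and $\sum_\lambda\tr\Delta_\lambda\le e^{-2Ns^2}$.

Call $\lambda$ typical if $\lambda_i/M\ge p_i-3s/\kappa$ for all $i$. In that case $\lambda_i\ge Mp_i(1-3s/\kappa^2)>0$, and~(\ref{frob}) gives
$$
\frac{\nu_{\lambda+k}}{\nu_\lambda}(\det\rho)^k\le\prod_i\Big(\frac{Mp_i}{\lambda_i}\Big)^k\le e^{6sm/\kappa^2}.
$$
The first term in the bracket of~(\ref{blocks}) is then at most $e^{8sm/\kappa^2}\nu_\lambda\pi_\lambda(\rho)$, as required.

If $\lambda$ is not typical, some entry of $(\lambda+k)/M$ is below $p_i-2s/\kappa$. By~(\ref{kw}) and Pinsker's inequality, the first term then has trace at most
$$
\poly(N)\,e^{2Ns^2/\kappa-8Ns^2/\kappa^2}\le\poly(N)\,e^{-2Ns^2}.
$$
There are polynomially many labels, so the output from these can be absorbed in $\Delta$. This proves~({\em C}).

%%%%%%%%%

We can now prove ({\em i}\hspace{.15em}). Set $a=32d\delta/\kappa^2$, and take $\delta_0\le\kappa^2/6$ so small that $\gamma<a<\min\{1,c_1\}$ for $\delta\le\delta_0$. Let $n=\lfloor\sqrt N\rfloor$ and $B=\lfloor N/n\rfloor-1$, and form blocks $0,1,\dots,B$ of $n$ copies.

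Block $0$ is fed to the map of ({\em A}) with an arbitrary unentangled battery, and only the new battery is kept. Each later block is fed to that map with the previous battery and a fresh pointer in the state $f$ of ({\em B}). Let $\cal R$ be the finite-dimensional subspace of the pointer with charge $n$ and depth at most $n$. The ideal state $\omega_f$ is supported on $\cal R$. After each block, Alice applies a channel with range in $\cal R$ that leaves states on $\cal R$ unchanged.

At the end she appends $l_0=N-Bn<2n$ maximally mixed systems $\cal H$ to the $B$ pointers, which makes the total charge $N$, and applies the decoder. This defines $\Lambda_N$. Since the pointers start in fixed states, only finite-dimensional subspaces of them are ever used.

A single block can fail with probability much larger than $e^{-NE}$, so we must keep track of all patterns of failures. Put $\eta=5e^{-an}$. If a block receives the battery $\Phi$, then by ({\em A}) and ({\em B}) its pointer ends within $\eta$ of $\omega_f$. It is thus bounded by $\omega_f+\Delta_0$, with $\Delta_0\ge0$ and $\tr\Delta_0\le\eta$.

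After each block, apply to the new battery the inequality
$$
X\le2\Phi X\Phi+2(\openone-\Phi)X(\openone-\Phi),\qquad X\ge0.
$$
This bounds the state $\Omega$ of the pointers by $2^{B+1}$ times a sum over the set $G$ of batteries projected on $\openone-\Phi$. Because $\Phi$ has rank one, a pointer whose old and new batteries are both outside $G$ factors out of the corresponding term, and it is bounded by $\omega_f+\Delta_0$. There are at most $2|G|$ other pointers. The remaining factor has trace at most $\eta^{|G|}$, because the first property in ({\em A}) holds for every input. Expanding the factors $\omega_f+\Delta_0$, we obtain
\begin{equation}
\Omega\le\sum_{S}\omega_f^{\otimes S^c}\otimes\Xi_S,\quad\tr\Xi_S\le4^{B+1}\eta^{|S|/2}.
\label{patterns}
\end{equation}
Here $S\subset\{1,\dots,B\}$, and $\Xi_S\ge0$ acts on the pointers in $S$. It has charge $n|S|$ and depth at most $n|S|$.

Insert~(\ref{imprint}) for each factor $\omega_f$, and write $\chi_f=\sum_kr_k\chi_k$, where $\chi_k$ belongs to a state of charge zero and depth $k$. With the appended systems included, the characteristic function of the right side of~(\ref{patterns}) becomes a positive combination of functions of the form used in ({\em C}). A term in which the depths chosen from the $\chi_f$ add up to $k'$ has
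$$
m=l_0+(d+1)n|S|+dk'.
$$
After decoding, $\Lambda_N(\rho^{\otimes N})\le\sum_\alpha v_\alpha\zeta_\alpha$, with weights $v_\alpha\ge0$, states $\zeta_\alpha$ and parameters $m_\alpha$.

Given $E\le\delta^2$, put $s=\sqrt E$, $\beta=8s/\kappa^2$ and $b=4d\beta=as/\delta$. Then $\beta(d+1)\le a/2$, so the factor $\eta^{|S|/2}$ compensates for $e^{\beta(d+1)n|S|}$, up to $5^B$. Also $\beta d\le4b$, so~(\ref{moment}) applies to each pointer outside $S$. Since $\poly(n)^B=e^{o(N)}$ and $l_0=o(N)$, we find
\begin{equation}
\sum_\alpha v_\alpha e^{\beta m_\alpha}\le Z,\qquad Z=e^{2\gamma NE/\delta^2+o(N)},
\label{Z}
\end{equation}
uniformly on $\cal K$.

The terms with $m_\alpha>sN$ have total weight at most $Ze^{-\beta sN}\le Ze^{-2NE}$. To the others we apply~(\ref{decode}). This bounds $\Lambda_N(\rho^{\otimes N})$ by $\poly(N)Z\rho^{\otimes N}$ plus a positive operator of trace at most $\poly(N)Ze^{-2NE}$. By~(\ref{gamma}), $3\gamma/\delta^2\le e^{-c/\delta}$ with $c=\theta\kappa^2/64d$, once $\delta_0$ is small enough. Equation~(\ref{main}) follows for large $N$. Taking its trace against the operator of an event, with $E=\min\{{\cal E},\delta^2\}$, gives~(\ref{transfer}).

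For ({\em ii}\hspace{.15em}), recall that the Keyl--Werner estimator measures $\lambda$ and returns $R_N=\sum_i(\lambda_i/N)^2$. By~(\ref{kw}) its exponent is at least $E(\rho,\epsilon)$. The spectra in $\cal K$ are bounded away from the uniform vector and from the boundary of the simplex. Moving $p$ straight away from the uniform vector therefore shows that $E(\rho,\epsilon)\le K^2\epsilon^2$ on $\cal K$, for some constant $K$ and small $\epsilon$.

Now use~(\ref{transfer}) with $\delta=K\epsilon$. The resulting estimator is consistent, because every fixed deviation keeps a positive exponent. For testing, take $\delta=\sqrt{\cal E}$ and apply~(\ref{transfer}) to both kinds of error. In the Chernoff case use the optimal joint test~\cite{chernoff}. In the Stein case use joint tests whose first error has a positive exponent and whose second has exponent arbitrarily close to the relative entropy~\cite{stein}.

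%%%%%%%%%

A loss as small as $e^{-c/\delta}$ might be taken for an artifact of the construction. To prove ({\em iii}\hspace{.15em}) we establish a bound on PPT tests. Let $\sigma$ and $\rho$ be commuting states of full rank, and define
$$
\ell(y)=\max\big\{0,-\log\|(\sigma^{1-iy}\rho^{iy})^\Gamma\|_1\big\}.
$$
If $\{O_N,\openone-O_N\}$ is PPT and $\tr O_N\sigma^{\otimes N}\to1$, we claim that the exponent of $\tr O_N\rho^{\otimes N}$ is at most
\begin{equation}
D(\sigma\|\rho)-\int_{-\infty}^\infty\frac{\ell(y)\,dy}{\cosh\pi y}.
\label{ppt}
\end{equation}

The function $H(z)=\tr O_N(\sigma^{1-z}\rho^z)^{\otimes N}$ is analytic and bounded on the strip $0\le{\rm Re}\,z\le1$. Hirschman's form of the three-lines theorem~\cite{hirschman} gives
$$
2\log H(\tfrac12)\le\int\frac{\log|H(iy)|+\log|H(1+iy)|}{\cosh\pi y}\,dy.
$$
In a common eigenbasis one sees that $|H(iy)|\le1$ and $|H(1+iy)|\le\tr O_N\rho^{\otimes N}$. Transposing Bob's systems inside the trace and using $\|O_N^\Gamma\|\le1$ improves the first bound to $|H(iy)|\le e^{-N\ell(y)}$.

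In the same basis, $H(\frac12)$ is the expectation under $\sigma^{\otimes N}$ of the diagonal entry of $O_N$ times the square root of the likelihood ratio. The law of large numbers then gives $2\log H(\frac12)\ge-ND(\sigma\|\rho)-o(N)$. Since $\int dy/\cosh\pi y=1$, the claim follows.

Now let $\rho$ be as in ({\em iii}\hspace{.15em}) or ({\em iv}\hspace{.15em}). In either case it is not maximally mixed. Let $q$ minimize~(\ref{rate}), and let $\sigma$ have eigenvalues $q$ in the eigenbasis of $\rho$. As above $E(\rho,\epsilon)=O(\epsilon^2)$, so Pinsker's inequality and the constraint give $\|q-p\|=\Theta(\epsilon)$. For small $\epsilon$ the minimizer is interior and not uniform, and the Lagrange condition reads
\begin{equation}
\log\sigma-\log\rho=x\sigma+{\rm const}.
\label{lagrange}
\end{equation}
It implies $|x|=\Theta(\epsilon)$.

For an estimator consistent on $\cal U$, the event $|R_N-P(\rho)|\ge\epsilon$ has probability tending to one under any $\sigma'\in\cal U$ with $|P(\sigma')-P(\rho)|>\epsilon$. Our $\sigma$ is a limit of such states that commute with $\rho$. The bound~(\ref{ppt}) is continuous in $\sigma$, by dominated convergence and $\ell\le\frac12\log d$. So it applies to this event, with $D(\sigma\|\rho)=E(\rho,\epsilon)$.

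By~(\ref{lagrange}), $\sigma^{1-iy}\rho^{iy}$ equals $\sigma e^{-ixy\sigma}$ up to a phase. Condition~(\ref{cond}) and continuity give a bounded interval $J$ and a constant $\ell_0>0$, both independent of small $\epsilon$, such that $\ell(y)\ge\ell_0$ whenever $-xy\in J$. These $y$ fill an interval of length at least one, within distance $O(1/\epsilon)$ of the origin. The integral in~(\ref{ppt}) is therefore at least $e^{-C/\epsilon}$. Since $E(\rho,\epsilon)\le1$, this is the bound in ({\em iii}\hspace{.15em}).

To see that~(\ref{cond}) is compatible with entanglement, take
$$
\rho=\tfrac1{33}\big(15|00\rangle\langle00|+|11\rangle\langle11|+13\Psi_++4\Psi_-\big),
$$
where $\Psi_\pm$ project on $(|01\rangle\pm|10\rangle)/\sqrt2$. The matrix $33\rho^\Gamma$ has a $2\times2$ block of determinant $15-81/4<0$, so $\rho$ is entangled. For $u=33\pi$, the operator $-\rho e^{iu\rho}$ is obtained from $\rho$ by replacing $4$ with $-4$. Hence
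$$
\|(\rho e^{iu\rho})^\Gamma\|_1=\frac{\sqrt{14^2+17^2}+9}{33}<0.95.
$$
Full rank and both strict inequalities persist in a neighborhood of $\rho$. This completes the proof of ({\em iii}\hspace{.15em}).

For ({\em iv}\hspace{.15em}), put $W=\rho-P(\rho)\openone$ and $V=\tr\rho W^2>0$. Equation~(\ref{lagrange}) gives $\sigma=\rho+x\rho W+O(x^2)$ and $E(\rho,\epsilon)=x^2V/2+O(|x|^3)$. An LOCC measurement on one copy can be refined to a measure $\mu$ on unit product vectors with $\int|v\rangle\langle v|\,d\mu=\openone$. The relative entropy between its outcome distributions under $\sigma$ and $\rho$ is $x^2I_\mu/2+O(|x|^3)$, uniformly in $\mu$, where
$$
I_\mu=\int\frac{\langle v|\rho W|v\rangle^2}{\langle v|\rho|v\rangle}\,d\mu\le\int\langle v|\rho W^2|v\rangle\,d\mu=V.
$$
Equality in this Cauchy--Schwarz bound requires almost every $v$ to be an eigenvector of $\rho$. Then $\rho=\int\langle v|\rho|v\rangle\,|v\rangle\langle v|\,d\mu$ would be separable. The measures $\mu$ form a weakly compact set, so $I=\max_\mu I_\mu<V$.

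By the chain rule, the full record of an adaptive copy-by-copy protocol has relative entropy at most $N[x^2I/2+O(|x|^3)]$. By data processing, $x^2I/2+O(|x|^3)$ bounds the exponent under $\rho$ of any event whose probability under $\sigma$ tends to one. Approximating $\sigma$ by $\sigma'$ as before proves ({\em iv}\hspace{.15em}), with any $c''<1-I/V$.

The hypothesis of distillability in ({\em i}\hspace{.15em}) cannot simply be dropped. If $\sigma^\Gamma$ and $\rho^\Gamma$ are states, a PPT test for $\sigma$ against $\rho$ defines a test for the transposed pair. Its Stein exponent is thus at most $D(\sigma^\Gamma\|\rho^\Gamma)$. For two-qubit Werner states whose singlet weights both tend to $r\in(0,1/4)$, the ratio of this bound to $D(\sigma\|\rho)$ tends to $r(1-r)/(1/4-r^2)<1$. There the gap appears at leading order.

%%%%%%%%%

To conclude, distant parties who share a full-rank distillable state can match the small error exponents of any joint measurement to all orders. For the purity of such states quantum memories are necessary, since copy-by-copy protocols already fall short at leading order. With memories, the relative loss at accuracy $\epsilon$ is at most $e^{-c'/\epsilon}$, and on an open set of entangled two-qubit states it is at least $e^{-C/\epsilon}$.

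The results concern fixed dimension and small exponents, with $N\to\infty$ taken first. We have not matched the constants $c'$ and $C$, nor determined the set of states for which the loss vanishes exactly. States of lower rank also remain open, since fact ({\em C}) relies on a lower bound for the spectrum.

\end{document}
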